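# On the Gain of Full-Rank Linear Network Codes over Routing under the BSC Edge Error Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the edges of an acyclic network are independent binary symmetric channels with cross-over probability $p$. A binary linear network code of dimension $n$ with an invertible transfer matrix then presents a sink with an additive noise channel, whose capacity limits every network-error correcting code. We ask by what factor this capacity can exceed the rate of fractional routing to the same sink, when in both cases errors are corrected only at the sink. We show that the largest factor is $(1/\mathrm e+o(1))\ln\min\{n,1/p\}$ as $\min\{n,1/p\}\to\infty$. In particular, for fixed $p$ it is bounded however large the network is. For fixed $n$ and unrestricted $p$, the largest factor lies between $g_n=\sum_{j=1}^n (j-1)^{j-1}/j^j$ and $g_n+0.78$. It tends to $g_n$ in the limit where every source-sink path is very noisy. We also bound the capacity in terms of minimum-cost flows, which shows that such codes gain nothing on layered or series-parallel networks.

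## I. Introduction

Prasad and Sundar Rajan [1] studied convolutional network-error correcting codes (CNECCs) on networks in which every edge is a binary symmetric channel (BSC), an error model also considered in [2]. In their setting the intermediate nodes run a fixed binary linear network code, each sink sees a square transfer matrix of full rank, and all error correction is end to end. Their bounds on the bit error probability are functions of the distribution of the error vector at the sink. They point out that in a large network this vector can be very noisy even when each edge is reliable.

The network code is given in advance in [1], although it determines this distribution. It is therefore natural to ask how favourable the distribution can be made. Adding two symbols spreads their errors, so one might expect each sink to be best served by plain forwarding along short paths. However, coding can also collect the errors of many edges in a few coordinates and leave the other coordinates clean. Can a sink profit from this, and by how much?

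If the nodes decode long blocks on every edge, routing achieves the min-cut bound for one sink and there is nothing to gain [3]. The closest earlier work with limited processing is that of Tuninetti and Fragouli [4]. They found single-sink configurations in which the best rate requires coding across independent streams, and they related linear codes to routing on a special class of graphs. Line networks with limited processing were treated in [5], and end-to-end codes against worst-case bit flips in [6]. In noiseless networks, coding gains are known for a single sink with a deadline [7] and for several sessions on undirected graphs [8]. For the full-rank codes of [1], we know of no earlier upper bound on the gain in terms of $n$ or $p$ alone, and of no example showing that the gain is unbounded.

The results of this paper are arranged as follows.

- After defining the capacity at a sink and the routing rate (Section II), we bound the capacity of every full-rank code in terms of minimum-cost flows. Forwarding meets this bound on layered and series-parallel networks. (Section III)
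- We show that the gain over fractional routing is at most $g_n+0.78$, and also at most $\frac1{\mathrm e}\ln\frac1p+O(1)$. (Section IV)
- For every $n$ we construct networks whose gain approaches $g_n$. They also show that the constant $1/\mathrm e$ in the second bound cannot be improved. (Section V)

Section VI lists some open problems. The classical results that we use are stated in the Appendix.

## II. Network Codes and Routing in the BSC Edge Error Model

### A. Network model and network code

A network is a finite acyclic directed multigraph $(\mathcal V,\mathcal E)$ with a source $s$. We fix one sink $T$. If there are several sinks, our upper bounds apply to each of them. Every edge carries one bit and adds to it an error $w_e$. The errors are independent and equal to $1$ with probability $p\in(0,\frac12)$, which is the $p_e$ of [1]. The set of edges leaving a node $v$ is $\mathrm{Out}(v)$.

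In a linear network code of dimension $n$, the source sends linear functions of $\boldsymbol x\in\mathbb F_2^n$, and every other node sends linear functions of the bits it receives. The sink forms $n$ linear functions of its incoming bits and obtains

$$\boldsymbol xM_T+\boldsymbol e_T,\qquad \boldsymbol e_T=\sum_{e\in\mathcal E}w_e\boldsymbol k_e .$$

Here $\boldsymbol k_e\in\mathbb F_2^n$ is the response to an error on $e$. As in [1], **the $n\times n$ matrix $M_T$ is assumed invertible throughout**, and we call such a code *full-rank*. The upper bounds use only the following two properties.

**(P1)** If $e$ enters a node $v\ne T$, then $\boldsymbol k_e$ is in the span of $\{\boldsymbol k_{e'}:e'\in\mathrm{Out}(v)\}$.

**(P2)** The vectors $\boldsymbol k_e$, $e\in\mathrm{Out}(s)$, span $\mathbb F_2^n$.

The first holds by linearity, and the second because the rows of $M_T$ lie in this span.

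### B. Capacity and routing rate

The capacity of the channel seen by the sink is

$$C_T=n-H(\boldsymbol e_T)$$

bits per network use. No end-to-end code, and in particular no family of CNECCs, is reliable at a higher rate.

Forwarding along a path of $\ell$ edges gives a BSC of capacity

$$C(\ell)=1-h\!\left(\tfrac{1-(1-2p)^\ell}{2}\right),$$

where $h$ is the binary entropy function. We use this formula for all real $\ell>0$. Put $\beta=-2\ln(1-2p)\ge4p$ and $\kappa=1/(2\ln2)$. With $x=\mathrm e^{-\beta\ell}$ we have

$$C(\ell)=\frac1{\ln 2}\sum_{i\ge1}\frac{x^i}{2i(2i-1)},$$

and the coefficients sum to $1$. Hence $C$ is convex and decreasing, and

$$\kappa x\le C(\ell)\le\kappa x+(1-\kappa)x^2. \tag{1}$$

**Definition 1.** The *routing rate* $R_T$ is the maximum of $\sum_Pf_PC(|P|)$ over weights $f_P\ge0$ on the $s$–$T$ paths such that $\sum_{P\ni e}f_P\le1$ for every edge $e$. The *gain* of a code at $T$ is $C_T/R_T$.

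Routing may thus share an edge among several paths in time. Let $\rho$ be the same maximum with $\mathrm e^{-\beta|P|}$ in place of $C(|P|)$, and let $d$ be the length of a shortest $s$–$T$ path. By (1),

$$\kappa\rho\le R_T\le\big(\kappa+(1-\kappa)\mathrm e^{-\beta d}\big)\rho. \tag{2}$$

Writing $y(P)=\sum_{e\in P}y_e$, linear programming duality gives

$$\rho=\min\Big\{\sum_ey_e:\ y\ge0,\ \ y(P)\ge \mathrm e^{-\beta|P|}\text{ for every $s$–$T$ path }P\Big\}. \tag{3}$$

Finally, with $0\ln0=0$ and $0^0=1$, define

$$\mu_j=j\ln j-(j-1)\ln(j-1),\qquad g_n=\sum_{j=1}^n\mathrm e^{-\mu_j}=\sum_{j=1}^n\frac{(j-1)^{j-1}}{j^j}.$$

Thus $g_1=1$, $g_2=\frac54$ and $g_3=\frac{151}{108}$. Since $\mu_j=1+\int_{j-1}^j\ln u\,du$, we can write

$$\mu_j=1+\ln(j-\tfrac12)-\epsilon_j,\qquad \epsilon_j=-\int_0^{1/2}\ln\Big(1-\frac{u^2}{(j-\frac12)^2}\Big)du. \tag{4}$$

The $\epsilon_j$ decrease and are $O(j^{-2})$. Therefore $g_n=\frac1{\mathrm e}\ln n+O(1)$.

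## III. A Bound on the Capacity at a Sink

We divide the error space into layers according to how many edges feed each dimension. This is the principal partition of matroid theory [9], applied to the vectors $\boldsymbol k_e$.

Let $V_0=\mathbb F_2^n$. As long as $V_{j-1}\neq0$, choose a proper subspace $V_j\subset V_{j-1}$ that minimizes

$$\lambda_j=\frac{|\{e:\boldsymbol k_e\in V_{j-1}\setminus V_j\}|}{n_j},\qquad n_j=\dim V_{j-1}-\dim V_j .$$

Put $N_j=n_1+\dots+n_j$ and $\mathcal E_j=\{e:\boldsymbol k_e\notin V_j\}$, so that $|\mathcal E_j|=\sum_{i\le j}n_i\lambda_i$. By (P2), $\lambda_1\ge1$. Also $\lambda_j\le\lambda_{j+1}$, because $V_{j+1}$ was a candidate at step $j$. Let $\nu_1\le\dots\le\nu_n$ be the list in which each $\lambda_j$ appears $n_j$ times.

**Lemma 1.** $C_T\le\sum_{i=1}^nC(\nu_i)$.

*Proof.* Let $Z_j\in V_{j-1}/V_j$ be the image of $\sum_{e\in\mathcal E_j\setminus\mathcal E_{j-1}}w_e\boldsymbol k_e$. The errors on $\mathcal E_{j-1}$ determine $\boldsymbol e_T\bmod V_{j-1}$. By the chain rule,

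$$H(\boldsymbol e_T)=\sum_jH(\boldsymbol e_T\bmod V_j\mid \boldsymbol e_T\bmod V_{j-1})\ge\sum_jH\big(\boldsymbol e_T\bmod V_j\mid (w_e)_{e\in\mathcal E_{j-1}}\big)=\sum_jH(Z_j).$$

It suffices to show that $H(Z_j)\ge n_j(1-C(\lambda_j))$.

The sum $Z_j$ involves $\lambda_jn_j$ nonzero vectors of $V_{j-1}/V_j$. By the minimality of $\lambda_j$, at least $\lambda_j(n_j-r)$ of them lie outside any given subspace of dimension $r$. Hence at most $\lambda_jr$ lie inside it.

Write $\lambda_j=a/b$ with positive integers $a,b$. Call $1-2\Pr(w=1)$ the *bias* of a bit $w$. Express each $w_e$ as a sum of $b$ independent bits of bias $(1-2p)^{1/b}$. This repeats each vector $b$ times. The resulting family has $an_j$ members, and every subfamily of rank $r$ has at most $ar$ members. By Fact 2 it splits into $a$ bases.

Thus $Z_j$ is a sum of $a$ independent vectors, each of which has i.i.d. coordinates of bias $(1-2p)^{1/b}$ in its own basis. Add them one at a time, applying Fact 1 in the basis of the vector being added. This gives

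$$H(Z_j)\ge n_j\,h\!\left(\tfrac{1-(1-2p)^{a/b}}2\right)=n_j\big(1-C(\lambda_j)\big).\qquad\blacksquare$$

Next we relate the layers to paths. For a node $v$, let $o_j(v)=|\mathrm{Out}(v)\cap\mathcal E_j|$, and let $r_j(v)$ be the rank of $\{\boldsymbol k_e:e\in\mathrm{Out}(v)\}$ modulo $V_j$. Define the *excess*

$$X_j=\sum_v\big(o_j(v)-r_j(v)\big)=|\mathcal E_j|-\sum_vr_j(v)\ \ge0 .$$

The following proof moves a basis through the network, as in the code construction of Jaggi et al. [10]. Here the code is given and the paths are constructed.

**Lemma 2.** For every $i$ there are $N_i$ edge-disjoint $s$–$T$ paths contained in $\mathcal E_i$ such that

(a) their total length is at most $|\mathcal E_i|-X_i$;

(b) for every $j\le i$, at most $N_j+X_j$ of them meet $\mathcal E_j$.

*Proof.* All vectors and subspaces are taken modulo $V_i$. Start $N_i$ empty paths at $s$. Label them with a basis of $\mathbb F_2^n/V_i$ that has exactly $N_j$ members outside $V_j$ for every $j\le i$. When a path is extended by an edge $e$, its label becomes $\boldsymbol k_e$. We keep the labels a basis throughout.

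Visit the nodes $v\ne T$ in topological order, and extend the paths ending at $v$ one at a time. Consider such a path, with label $\boldsymbol b$. Let $\phi$ be the linear functional that is $1$ on $\boldsymbol b$ and $0$ on the other current labels. By (P1) or (P2), some $e\in\mathrm{Out}(v)$ has $\phi(\boldsymbol k_e)=1$. Among these edges choose one for which $\max\{j:\boldsymbol k_e\in V_j\}$ is largest, and extend the path by it.

The labels remain a basis, and $e\in\mathcal E_i$. The vectors of the edges chosen earlier at $v$ are still labels, so $e$ has not been used before. At the end all paths have reached $T$. The edges chosen at $v$ have independent vectors, so there are at most $r_i(v)$ of them. This proves (a).

For (b), fix $j\le i$. Call an extension *bad* if it replaces a label in $V_j$ by a label outside $V_j$. A path that meets $\mathcal E_j$ either starts with one of the $N_j$ labels outside $V_j$ or has a bad extension. At a node $v$ put

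$$W=V_j\cap\mathrm{span}\{\boldsymbol k_e:e\in\mathrm{Out}(v)\},\qquad W_0=\mathrm{span}\{\boldsymbol k_e:e\in\mathrm{Out}(v)\setminus\mathcal E_j\}\subseteq W.$$

Then $\dim W=r_i(v)-r_j(v)$ and $\dim W_0\ge r_i(v)-o_j(v)$.

Let $\boldsymbol b_1,\dots,\boldsymbol b_q\in W$ be the labels replaced in bad extensions at $v$, in order, and let $\phi_1,\dots,\phi_q$ be the corresponding functionals. By the rule for choosing edges, each $\phi_t$ vanishes on $W_0$. Also $\phi_t(\boldsymbol b_t)=1$ and $\phi_t(\boldsymbol b_{t'})=0$ for $t'>t$. Hence the $\boldsymbol b_t$ are independent modulo $W_0$, and $q\le o_j(v)-r_j(v)$. Summing over $v$ proves (b). $\blacksquare$

Let $c_r$ be the least total length of $r$ edge-disjoint $s$–$T$ paths, with $c_0=0$. The increments $c_r-c_{r-1}$ are the costs of the successive shortest augmenting paths. They depend only on the graph.

**Theorem 1.** Every full-rank code of dimension $n$ satisfies

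$$C_T\le\sum_{r=1}^nC(c_r-c_{r-1}).$$

*Proof.* We claim that

$$\nu_1+\dots+\nu_r\ge c_r\qquad(0\le r\le n). \tag{5}$$

For $r=N_j$ the left side is $|\mathcal E_j|$, so Lemma 2(a) applies. Between consecutive values $N_j$ the left side is linear in $r$, while $c_r$ is convex by Fact 3. This proves (5). Now apply Fact 4 to the function $C$. $\blacksquare$

**Corollary 1.** Suppose that the network is layered (all $s$–$T$ paths have the same length), or that it is series-parallel with terminals $s$ and $T$. Let $n$ be at most the min-cut. Then forwarding along suitable $n$ edge-disjoint paths maximizes $C_T$ among all full-rank codes of dimension $n$, for every $p$.

*Proof.* It suffices to find a maximum family of edge-disjoint paths whose $r$ shortest members have total length $c_r$ for every $r$. Its $n$ shortest members then meet the bound of Theorem 1. In a layered network any maximum family will do. For series-parallel networks use induction. In a parallel composition take the union of the two families. In a series composition join the $r$th shortest path of one part to the $r$th shortest path of the other. $\blacksquare$

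## IV. Upper Bounds on the Gain over Routing

Put $x_i=\mathrm e^{-\beta\nu_i}$. In view of (1), (2) and Lemma 1, the main task is to compare $\sum_i x_i$ with $\rho$.

### A. A bound in terms of the dimension

**Lemma 3.** $\sum_ix_i\le g_n\rho$ and $\sum_ix_i^2\le2\rho\,\mathrm e^{-\beta d}$.

*Proof.* Route along $r$ disjoint paths of total length $c_r$. By convexity, $\rho\ge r\,\mathrm e^{-\beta c_r/r}$. Together with (5) this gives

$$\sum_{i\le r}\beta\nu_i\ge r\ln\frac r\rho=\sum_{i\le r}(\mu_i-\ln\rho).$$

Fact 4, applied to $u\mapsto\mathrm e^{-u}$, yields the first claim. Since $\nu_r\ge c_r/r\ge d$, we also have $x_r\le\min\{\mathrm e^{-\beta d},\rho/r\}$. Therefore

$$\sum_r x_r^2\le\int_0^\infty\min\{\mathrm e^{-\beta d},\rho/u\}^2\,du=2\rho\,\mathrm e^{-\beta d}.\qquad\blacksquare$$

### B. A bound in terms of the cross-over probability

The next bound rests on a trade-off in Lemma 2. If the cleaner layers have small excess, they obstruct few paths of the noisier layers. If they have large excess, they contain paths that use far fewer edges than the code does.

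**Lemma 4.** If $K>1$ and $K\ge1/\beta$, then

$$\sum_ix_i\le\frac{K(1+\ln K)}{\mathrm e\,(K-1)}\,\rho .$$

*Proof.* Let $\tau_j=\mathrm e^{\beta\lambda_j-1}$, and put $\tau(e)=\tau_j$ for $e\in\mathcal E_j\setminus\mathcal E_{j-1}$. For $\sigma>0$ let $i=i(\sigma)$ be the number of indices $j$ with $\tau_j\le\sigma$. Write $N(\sigma)=N_i$ and $X(\sigma)=X_i$, both zero if $i=0$, and define

$$\Phi(\sigma)=N_i(1+\ln\sigma)-\beta|\mathcal E_i|=\sum_{j:\,\tau_j\le\sigma}n_j\ln\frac\sigma{\tau_j}.$$

Let $\bar N=\int_0^\infty N(\sigma)\sigma^{-2}d\sigma$ and $\bar X=\int_0^\infty X(\sigma)\sigma^{-2}d\sigma$. Both are finite, and integrating term by term gives

$$\int_0^\infty\Phi(\sigma)\frac{d\sigma}{\sigma^2}=\sum_j\frac{n_j}{\tau_j}=\bar N=\mathrm e\sum_ix_i. \tag{6}$$

Let $y$ be optimal in (3). For every $s$–$T$ path $P$ and every $\omega>0$,

$$\omega\,y(P)\ge1+\ln(\omega\,y(P))\ge1+\ln\omega-\beta|P|. \tag{7}$$

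Fix $\sigma$ and take the paths of Lemma 2 for $i=i(\sigma)$. For each of them let $\tau(P)=\min_{e\in P}\tau(e)$ and $\omega_P=\min\{\sigma,K\tau(P)\}$. By Lemma 2(a) and (7),

$$\Phi(\sigma)+\beta X(\sigma)\le\sum_P\big(1+\ln\sigma-\beta|P|\big)\le\sum_P\omega_P\,y(P)+\sum_P\ln\frac\sigma{\omega_P}.$$

The paths are edge-disjoint and lie in $\mathcal E_i$. So the first sum on the right is at most

$$\sum_{e:\,\tau(e)\le\sigma}y_e\min\{\sigma,K\tau(e)\}.$$

By Lemma 2(b), the second sum is

$$\int_0^{\sigma/K}\big|\{P:\tau(P)\le u\}\big|\,\frac{du}u\le\int_0^{\sigma/K}\big(N(u)+X(u)\big)\frac{du}u .$$

Now integrate against $\sigma^{-2}d\sigma$. We have $\int_\tau^\infty\min\{\sigma,K\tau\}\,\sigma^{-2}d\sigma=1+\ln K$. Using (6) and exchanging the order of integration in the last term, we obtain

$$\bar N+\beta\bar X\le(1+\ln K)\rho+\frac{\bar N+\bar X}K .$$

Since $\beta\ge1/K$, the terms in $\bar X$ can be dropped. The lemma follows from (6). $\blacksquare$

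**Theorem 2.** Let $K=\max\{3,\frac1{4p}\}$. Every full-rank code of dimension $n$ satisfies

$$\frac{C_T}{R_T}\le\min\left\{g_n,\ \frac{K(1+\ln K)}{\mathrm e\,(K-1)}\right\}+0.78\,(1-2p)^{2d}.$$

*Proof.* By Lemma 1 and (1), $C_T\le\kappa\sum x_i+(1-\kappa)\sum x_i^2$. By (2), $R_T\ge\kappa\rho$. Apply Lemmas 3 and 4, and note that $2(1-\kappa)/\kappa=4\ln2-2<0.78$. $\blacksquare$

For example, if $p\ge\frac1{12}$ then the gain is at most $1.16+0.78(1-2p)^{2d}$ on every network.

**Remark.** Some assumption on $M_T$ is needed. Let one edge from $s$ be followed by many parallel paths of length $\ell$. Suppose the relay repeats its bit on all of them and the sink keeps every copy, so that the transfer matrix is not square. The capacity is then close to $C(1)$, whereas $R_T=C(\ell+1)$. In this example the relay adds redundancy of its own for the sink to decode, which the model of [1] excludes.

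## V. Networks that Attain the Bounds

We construct a network with $n$ *lines*, in which line $j$ accumulates about $\mu_j/\beta$ edges beyond an initial length common to all lines. The lines pass repeatedly through a gadget. A linear code crosses the gadget with the identity as its transfer matrix, so it keeps the errors of different lines apart. Routes have to compete for the gadget's edges.

### A. Placing the lines on the unit interval

A *dyadic interval of level $\ell$* is an interval $[i2^{-\ell},(i+1)2^{-\ell}]\subseteq[0,1]$ with $i$ an integer. Give each such interval $J$ a label $\xi(J)$, starting with $\xi([0,1])=\frac12$. If $J$ has level $\ell$, its left half receives the label $\xi(J)$ and its right half receives $2^{\ell+1}-\xi(J)$. The midpoint of $J$ is assigned to the line $j$ given by

$$j-\tfrac12=2^{\ell+1}-\xi(J).$$

By induction, the labels of level $\ell$ are $\frac12,\frac32,\dots,2^\ell-\frac12$, each occurring once. So the midpoints of these intervals are assigned bijectively to the lines $j$ with $2^\ell<j\le2^{\ell+1}$.

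For $j\ge2$, let $z_j$ be the point assigned to line $j$, and let $I_j=[z_j^-,z_j^+]$ be the dyadic interval with midpoint $z_j$. For instance, $z_2,\dots,z_8$ are $\frac12,\frac34,\frac14,\frac38,\frac78,\frac58,\frac18$.

We call line $j$ the *parent* of the two halves of $I_j$, and line $1$ the parent of $[0,1]$. For a dyadic interval $J$, let $\Lambda(J)$ consist of its parent and of all lines $j\ge 2$ with $z_j$ in the interior of $J$.

**Lemma 5.** For every dyadic interval $J$, every finite $A\subseteq\Lambda(J)$ and every $\sigma>0$,

$$\sum_{j\in A}(1+\ln\sigma-\mu_j)\le\sigma|J|.$$

*Proof.* Let $J$ have level $\ell$, and put $\alpha=\xi(J)|J|\in(0,1)$. The labels of all dyadic subintervals of $J$ are congruent to $\pm\xi(J)$ modulo $2^{\ell+1}$. So a line with $z_j$ in the interior of $J$ has $j-\frac12\equiv\pm\xi(J)$ and $j-\frac12>2^\ell$. The parent of $J$ has $(j-\frac12)|J|=\max\{\alpha,1-\alpha\}$. Hence the numbers $(j-\frac12)|J|$, $j\in A$, are distinct terms of the increasing sequence

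$$\max\{\alpha,1-\alpha\},\ \ 2-\alpha,\ \ 2+\alpha,\ \ 4-\alpha,\ \ 4+\alpha,\ \dots$$

Let $k=|A|\ge1$. We claim that the product of the first $k$ terms is at least $\prod_{i\le k}(i-\frac12)$. Its logarithm is concave in $\alpha$ on $[0,\frac12]$ and on $[\frac12,1]$, so it suffices to check $\alpha=0,\frac12,1$. At $\alpha=\frac12$ there is equality. At $\alpha=0$ the sequence is $1,2,2,4,4,\dots$, and at $\alpha=1$ it is $1,1,3,3,\dots$. In both cases the claim follows from $u\ge u-\frac12$ and $u^2\ge(u-\frac12)(u+\frac12)$.

Since the $\epsilon_j$ decrease, $\sum_{j\in A}\epsilon_j\le\sum_{i\le k}\epsilon_i$. By (4),

$$\sum_{j\in A}\mu_j\ge\sum_{i\le k}\mu_i-k\ln|J|=k\ln\frac k{|J|}.$$

The sum in the lemma is therefore at most $k\big(1+\ln(\sigma|J|/k)\big)\le\sigma|J|$. $\blacksquare$

### B. The gadget

Fix $n\ge2$ and let $m=\lceil\log_2n\rceil$. The points $0,1,z_2,\dots,z_n$ are multiples of $2^{-m}$, and they include $z_j^\pm$ for $2\le j\le n$.

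Form a directed path, the *chain*, that runs through these points from left to right. At each $z_j$ it has a *tap node* followed by an *injection node*. At $0$ it has only an injection node, and at $1$ only a tap node. Each line has an input node, with edges to injection nodes, and an output node, with edges from tap nodes, as follows.

| Line | Injection points | Tap points |
|---|---|---|
| $1$ | $0$ | $1$ |
| $j\ge2$ | $z_j^-$ and $z_j$ | $z_j$ and $z_j^+$ |

The gadget is acyclic and has $6n-3$ edges. Every node sends the sum of its incoming bits on all its outgoing edges.

**Lemma 6.** In the absence of errors, output $j$ of the gadget equals input $j$ for every $j$.

*Proof.* Let the inputs be $u_1,\dots,u_n$. For $i\ge2$ the second injection of $u_i$ cancels the first. So the tap node at a point $b$ receives $u_1$ plus those $u_i$ for which $b\in(z_i^-,z_i]$. At $b=1$ this is $u_1$.

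For $j\ge2$, output $j$ is the sum of the $u_i$, $i\ge2$, for which $(z_i^-,z_i]$ contains exactly one of $z_j$ and $z_j^+$. This holds for $i=j$. Let $i\ne j$. If $(z_i^-,z_i]$ contains $(z_j^-,z_j^+]$ or is disjoint from it, then it contains both points or neither. Otherwise $I_i$ lies within one half of $I_j$, and then $(z_i^-,z_i]$ contains neither point. $\blacksquare$

**Example 1.** For $n=2$, the chain edge from $0$ to $\frac12$ carries $u_1+u_2$, and the chain edge from $\frac12$ to $1$ carries $u_1$. Insert $\lceil(\ln2)/\beta\rceil$ edges in line 2 both before and after the gadget, and attach the lines to $s$ and $T$. A route that avoids both inserted paths uses both of these chain edges. Any other route uses at least one of them and has $\mathrm e^{-\beta|P|}\le\frac12$. Giving each of the two edges weight $\frac12$ in (3) shows that $\rho\le1$. Under the code, the squared biases of the two error bits at the sink tend to $1$ and $\frac14$ as $p\to0$. Their sum is $g_2=\frac54$.

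### C. Routes through a cascade of gadgets

A path from input $i$ to output $j$ of the gadget follows the chain over an interval $[a,b]$, where $a$ is an injection point of $i$ and $b$ is a tap point of $j$. We have $a<b$, because at each point the tap precedes the injection. We call this a *hop* from line $i$ to line $j$.

A *walk* is a sequence of hops $[a_t,b_t]$, each starting at the line where the previous one ends. Let $j_t$ be the line at which hop $t$ ends, and let $D=\sum_t(b_t-a_t)$.

**Lemma 7.** For every walk and every $\sigma\in[1,2^m]$,

$$\sum_t(1+\ln\sigma-\mu_{j_t})\le\sigma D+18m^3 .$$

*Proof.* Call $[a_{t+1},b_t]$ the *jump* after hop $t$. By the table, each jump is a single point or a dyadic interval. It contains $z_{j_t}$ if $j_t\ge2$, and it is $[0,1]$ if $j_t=1$.

By erasing loops, partition the hops into closed walks and at most one open walk, in each of which the lines $j_t$ are distinct. It suffices to prove the inequality for the open walk, and to prove it without the term $18m^3$ for each closed walk.

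*Closed walks.* Read the indices cyclically. The jumps have total length $D>0$. Let $J=[a,b]$ be a longest jump, so that $|J|\le D$. No jump has $a$ or $b$ in its interior, since such a dyadic interval would be longer than $J$.

Some hop starts at $a$. If another started to the left of $a$, there would be a $t$ with $a_{t+1}<a\le a_t<b_t$, which we have just excluded. Likewise, some hop ends at $b$. If another ended to the right of $b$, there would be a $t$ with $a_{t+1}<b_{t+1}\le b<b_t$, which is also excluded. Hence $a\le a_t<b_t\le b$ for all $t$.

We claim that each $j=j_t$ belongs to $\Lambda(J)$. If $j=1$, then $J=[0,1]$ and $j$ is its parent. Otherwise $z_j\in J$, and only the endpoints of $J$ need attention. If $z_j=a$, then $b_t=z_j^+$, so $[z_j,z_j^+]\subseteq J$. The point $z_j$ is an odd multiple of $z_j^+-z_j$ and is also a multiple of $|J|$. Thus $J=[z_j,z_j^+]$, and $j$ is its parent. If $z_j=b$, then $a_{t+1}=z_j^-$ and the same argument applies. Lemma 5 now bounds the sum by $\sigma|J|\le\sigma D$.

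*The open walk.* Let $S$ be the union of the hops, so that $S$ has measure at most $D$. Since $a_{t+1}\le b_t$ for all $t$, every point $u$ with $a_{t'}\le u\le b_t$ for some $t'\le t$ lies in $S$. Indeed, it lies in the first hop from $t'$ onwards whose right endpoint is at least $u$.

Call a jump a *record* if $a_{t+1}<\min_{t'\le t}a_{t'}$. A record contains the previous minimum in its interior. So the new minimum, written in lowest terms, has a smaller denominator than the previous one. There are therefore at most $m$ records.

Every other jump lies in $S$, by the observation above, and connects the hops before and after it. Hence $S$ has at most $m+1$ components. Their endpoints are multiples of $2^{-m}$, so each component is a union of at most $2m$ dyadic intervals with disjoint interiors.

By Lemma 5, the lines $j_t$ whose points lie in the interiors of these intervals contribute at most $\sigma D$ in total. Any remaining line is line 1, or the last line of the walk, or a line whose jump is a record, or a line whose point is an endpoint of one of the intervals. Their number is at most

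$$2+m+(m+1)(2m+1)\le9m^2,$$

and each contributes at most $1+\ln\sigma\le2m$. $\blacksquare$

**Theorem 3.** Let $n\ge2$, $m=\lceil\log_2n\rceil$ and $0<p<\frac12$, and let $Q,L$ be positive integers. There is a network with min-cut $n$ and $d\ge L$, and a code of dimension $n$ on it with $M_T$ the identity, such that

$$\frac{C_T}{R_T}\ge\frac{g_n\exp\!\big(-6\beta nQ-18m^3/Q\big)}{1+0.39\,\mathrm e^{-\beta L}} .$$

*Proof.* Take $Q$ copies of the gadget. Join $s$ to each input of the first copy by its own path of $L$ edges. Join output $j$ of each copy to input $j$ of the next copy, or to $T$ after the last copy, by a path of $\lfloor\mu_j/(\beta Q)\rfloor+1$ edges. The source sends one bit on each line. By Lemma 6, $M_T$ is the identity. As $s$ has $n$ outgoing edges, the min-cut is $n$.

*The code.* By Lemma 6, an error outside the gadgets affects only its own line. So coordinate $j$ of $\boldsymbol e_T$ is the sum of at most $L+\mu_j/\beta+6nQ$ edge errors. Subadditivity of entropy and (1) give

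$$C_T\ge\sum_{j=1}^nC\big(L+\mu_j/\beta+6nQ\big)\ge\kappa\,g_n\,\mathrm e^{-\beta L-6\beta nQ}. \tag{8}$$

*Routing.* In every copy, give the chain edge between consecutive points $z<z'$ the weight $y_e=(z'-z)/Q$. Give all other edges weight zero. The total weight is $1$.

An $s$–$T$ path $P$ defines a walk of $Q$ hops, and $y(P)=D/Q\in[2^{-m},1]$. Lemma 7 with $\sigma=1/y(P)$ gives

$$\beta|P|\ge\beta L+\frac1Q\sum_t\mu_{j_t}\ge\beta L-\ln y(P)-\frac{18m^3}Q .$$

So $\mathrm e^{-\beta L+18m^3/Q}\,y$ is feasible in (3), and $\rho\le\mathrm e^{-\beta L+18m^3/Q}$. Combine this with (2) and (8), using $(1-\kappa)/\kappa<0.39$. $\blacksquare$

### D. The worst-case gain

**Theorem 4.**

(a) Let $n\ge2$ and $0<\eta\le1$. Consider all networks and all $p$ with $(1-2p)^{2d}\le\eta$, which is no restriction when $\eta=1$. The supremum of the gain over full-rank codes of dimension $n$ lies between $g_n$ and $g_n+0.78\eta$.

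(b) Let $\Gamma(n,p)$ be the supremum of the gain over all networks and all full-rank codes of dimension at most $n$, at cross-over probability $p$. As $n^*=\min\{n,1/p\}\to\infty$,

$$\frac{\ln n^*}{\mathrm e}-O(\ln\ln n^*)\ \le\ \Gamma(n,p)\ \le\ \frac{\ln n^*}{\mathrm e}+O(1),$$

with absolute implied constants.

*Proof.* Both upper bounds follow from Theorem 2. For the lower bound in (a), apply Theorem 3, taking first $Q$ large, then $p$ small, and then $L$ large.

For the lower bound in (b), let $q=\lceil\log_2n^*\rceil$. Apply Theorem 3 in dimension $n'=\lfloor n^*/q^5\rfloor$, with $Q=q^4$ and $L\to\infty$. Since $\beta=O(1/n^*)$ and $\lceil\log_2 n'\rceil\le q$, both terms in the exponent are $O(1/q)$. Hence

$$\Gamma(n,p)\ge g_{n'}\big(1-O(1/q)\big)=\frac{\ln n^*}{\mathrm e}-O(\ln\ln n^*).\qquad\blacksquare$$

## VI. Discussion

With end-to-end error correction, a full-rank linear network code can serve a single sink better than any fractional routing. The advantage is absent on layered and series-parallel networks. It can be large only when the dimension is large and the edges are individually reliable, and its worst case grows as $\frac1{\mathrm e}\ln\min\{n,1/p\}$. The following questions remain open.

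- Can the term $O(\ln\ln n^*)$ in Theorem 4(b) be replaced by a constant?
- Is there a $p_0<\frac12$ such that $C_T\le R_T$ for every network and every full-rank code whenever $p\ge p_0$?
- How much of the gain in capacity can be realized by CNECCs of small degree?

## Appendix: Basic Results

**Fact 1** (Mrs. Gerber's lemma [11]). Let $u,u'\in[0,\frac12]$, and let $Y$ be a random vector in $\mathbb F_2^r$ with $H(Y)\ge rh(u)$. Let $Y'$ be independent of $Y$, with i.i.d. Bernoulli$(u')$ coordinates. Then $H(Y+Y')\ge r\,h\big(u(1-u')+u'(1-u)\big)$.

**Fact 2** (Edmonds [12]). A finite family of vectors can be partitioned into $a$ linearly independent sets if and only if every subfamily of rank $r$ has at most $ar$ members.

**Fact 3** ([13]). For $r$ at most the min-cut, $c_r$ is the minimum cost of a flow of value $r$ with unit capacities and unit costs. It is a convex function of $r$.

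**Fact 4** (weak majorization). Let $\nu_1\le\dots\le\nu_n$, and suppose $\sum_{i\le r}\nu_i\ge\sum_{i\le r}\alpha_i$ for every $r$. Let $f$ be convex, nonincreasing and differentiable on an interval containing all these numbers. Then $\sum_i f(\nu_i)\le\sum_i f(\alpha_i)$.

Indeed, $f(\alpha_i)-f(\nu_i)\ge|f'(\nu_i)|(\nu_i-\alpha_i)$. The factors $|f'(\nu_i)|$ are nonincreasing in $i$, so summation by parts shows that the right sides have a nonnegative sum.
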